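# Minimax ETA Prediction on Nearly Planar Networks When Drivers Choose Their Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform must often quote an estimated time of arrival (ETA) from the origin and destination alone, because the driver will choose the route. Yan, Johndrow, Woodard and Sun showed in a grid model that segment-based estimators are nearly optimal when the route is given, and asked what happens when it is not. We answer this question for drivers who minimize a bounded additive cost. Their tastes and traffic information may have any distribution that is independent of the origin and destination, provided that the value of time has a conditional density of bounded variation.

Consider a nearly planar network with the size and covering numbers of a $p\times p$ grid, and $N$ independent trips whose durations have conditional variance at most $\sigma^2$. A least squares estimator that uses only origins, destinations and total durations has risk at most
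$$p^2/N+\min\{\sigma p/\sqrt N,\ \sigma^2p^4/N\},$$
up to logarithmic factors. On the grid, for $1\le\sigma\le p$, this is the minimax rate over demands and driver populations, even for estimators that see every historical route and segment time. For $\sigma=p$ and $N\le p^6$ the rate is $p^2/N^{1/2}$, whereas averages over origin–destination neighborhoods cannot beat $p^2/N^{1/3}$. In a Gaussian grid model with $p\le N\le p^3$, we also determine when segment times improve the minimax rate. The main tool is a metric entropy bound for shortest-path tables. The results are statistical; we do not give a polynomial-time algorithm.

## 1 Introduction

Ride-sharing and delivery platforms predict the duration of a trip before it begins, and they use these predictions for quoting, matching and pricing. Two families of predictors are common. *Segment-based* methods estimate the time on each road segment, or short run of segments, and add the estimates along a route (Derrow-Pinion et al., 2021). *Route-based* methods predict the whole trip from features such as its endpoints, either by averaging similar trips (Wang et al., 2016) or by training a neural network (Li et al., 2018; Lin et al., 2023).

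Yan et al. (2024) compared the two families theoretically. In their model the route of the new trip is given and, after a known covariate adjustment, all trips share the same mean segment times. On a $p\times p$ grid with $N$ historical trips and summable covariances, simple segment-based estimators have integrated risk $O(p^2/N)$. For Gaussian data and a family of route distributions, these estimators are optimal up to a logarithmic factor. That paper closes by asking whether similar conclusions hold when only the origin and destination are given. A route-based method then averages over route choice automatically, while a segment-based method has to learn it.

The difficulty is that drivers differ. Some avoid tolls or unfamiliar roads, and some know where the traffic is. If route choice is unrestricted, there are about $p^4$ route distributions to learn. If everyone follows shortest paths for one vector of segment times, one can fit that vector, as Bertsimas et al. (2019) do; see Matsypura et al. (2026) for error bounds from segment-level samples. That assumption, however, removes most of the uncertainty behind the question. We study a standard behavioral model between these extremes, for which we know of no earlier minimax analysis.

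**Framework.** Each driver has her own vector of expected segment times, her own vector of other segment costs, and a value of time. She takes a route of least generalized cost. This is bicriterion route choice with a continuously distributed value of time (Leurent, 1993; Dial, 1996), except that both vectors are random, with an arbitrary unknown law on a bounded set. The driver's type is independent of the origin–destination pair, and the value of time has a conditional density of bounded variation. The demand distribution is arbitrary, and so is the dependence among segment times within a trip. The network must be close to a planar graph and have the size and covering numbers of a square of side $p$.

**Analysis and Results.** Let $\sigma^2$ bound the variance of a trip's duration given its endpoints. Up to logarithmic factors, we prove the following.

1. *Trip totals attain the minimax rate.* Regressing total durations on signed mixtures of shortest-path tables gives risk at most $p^2/N+\min\{\sigma p/\sqrt N,\sigma^2p^4/N\}$ (Theorem 2). On the grid, for $1\le \sigma\le p$, complete trajectories do not improve this rate in the worst case (Theorem 3). The term $\sigma p/\sqrt N$ is the rate of Lipschitz regression in two dimensions, although an origin–destination pair has four coordinates.
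2. *Neighborhood averages do not attain it.* On the grid, estimators that are linear in the durations have worst-case risk at least of order $\min\{\sigma^2,(\sigma^2p^4/N)^{1/3}\}$ when $1\le\sigma\le p$ and $N\le\sigma^2p^4$ (Proposition 2). The second term is the four-dimensional rate.
3. *The advantage of segment data depends on driver behavior.* Take the grid with independent standard Gaussian segment errors and $p\le N\le p^3$. If all drivers face the same mean segment times, segment data improve the minimax rate when $N\gg p$ and route choice contributes much less variance than the errors do. If drivers may act on information about current traffic, the improvement disappears (Theorem 4).

The upper bound has two ingredients. First, the envelope theorem and an integration by parts in the value of time express the ETA table as a signed mixture of shortest-path tables. Second, a shortest-path table can be described to additive accuracy $t$ with about $(p/t)^2$ bits (Theorem 1). The exponent matters because two is the largest exponent for which the entropy integral diverges at most logarithmically. Allowing arbitrary mixtures then costs only logarithmic factors.

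The second ingredient builds on work on planar distances. Combining separators with the crossing, or Monge, property is classical (Fakcharoenphol and Rao, 2006). The closest result we know is that of Abboud et al. (2018). They encode the exact distances among $k$ vertices of an unweighted undirected planar graph on $n$ vertices in $\tilde O(\sqrt{kn})$ bits, and we borrow their idea of storing only the breakpoints of a difference of two rows. With general weights, exact encoding needs order $k^2$ bits (Gavoille et al., 2004). The $(1+\varepsilon)$-approximate labels of Thorup (2004), applied to a net with $\varepsilon=t/p$, would give about $(p/t)^3$ bits. To reach exponent two, we contract the network to a net and work with walk costs that are only approximately additive.

Section 2 presents the model and the upper bounds. Section 3 gives lower bounds on grids, and Section 4 concludes. Proofs are in the appendix.

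## 2 Model and Finite Sample Analysis

A road network is a directed graph $(\mathcal V,\mathcal S)$ with at least two vertices. Put $\mathcal X=\mathcal V\times\mathcal V$. A route for $x=(u,v)$ is a directed path from $u$ to $v$. For nonnegative segment weights $w$, write
$$w(y)=\sum_{s\in y}w_s,\qquad d_w(x)=\min\{w(y):y\text{ is a route for }x\}.$$

**Assumption 1.** There are numbers $\kappa\ge1$ and $p\ge2$, and a connected undirected planar graph $H$ on $\mathcal V$ with hop distance $\rho$, such that:

1. The ends of each segment are within $\rho$-distance $\kappa$. The ends of each edge of $H$ are joined, in each direction, by a route with at most $\kappa$ segments.
2. We have $|\mathcal S|\le\kappa p^2$. For every $t\ge1$, the set $\mathcal V$ is covered by $\lceil\kappa p^2/t^2\rceil$ balls of $\rho$-radius $t$.

The first part permits one-way streets and overpasses as long as short detours exist. The second says that the network is no harder to cover than a square of side $p$. The two-way grid on $\{0,\dots,p\}^2$ satisfies both parts with $\kappa=16$. Throughout, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\kappa$.

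### 2.1 Generative Process

We fix the observed covariates, such as the time of week. A driver's *type* is a triple $(\tau,c,\lambda)$. Here $\tau_s$ is the expected time on segment $s$ given what she knows at departure, $c_s$ collects her other costs of using $s$, and $\lambda$ is her value of time.

**Assumption 2.** The $N\ge2$ historical trips and the new trip are i.i.d. Each is generated as follows.

1. The pair $X\in\mathcal X$ has law $\mu$. The type $(\tau,c,\lambda)\in[0,1]^{\mathcal S}\times[0,1]^{\mathcal S}\times[0,1]$ is independent of $X$.
2. Given $(\tau,c)$, the variable $\lambda$ has a density whose extension by zero to $\mathbb R$ has total variation at most $\beta$.
3. The route $Y$ minimizes $c(y)+\lambda\tau(y)$ over routes for $X$. Ties may be broken in any way.
4. The realized times $T_s$, $s\in Y$, have finite variance and conditional means $\tau_s$ given $(X,Y,\tau,c,\lambda)$.

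Types are not observed, and both their law and $\mu$ are unknown. Necessarily $\beta\ge2$, and a uniform $\lambda$ allows $\beta=2$.

**Example 1 (Driver Populations).** If $c=0$ and $\tau$ is deterministic, everyone takes a route that is fastest on average. If $c$ is random, drivers disagree about which roads are attractive and may take much slower routes. If $\tau$ is random, they react to incidents or congestion with any spatial pattern. In the last case, the times observed on a segment are a selected sample, since drivers avoid the segment when it is slow.

Let $T=\sum_{s\in Y}T_s$ be the duration of a trip. The *ETA table* is $m(x)=\mathbb E[T\mid X=x]$, and the risk of an estimator $\hat m$ is
$$R(\hat m)=\mathbb E\sum_{x\in\mathcal X}\mu(x)\big(\hat m(x)-m(x)\big)^2 .$$
This differs from the predictive mean squared error by a term that does not involve $\hat m$. Unlike Yan et al. (2024), we place no prior on the model.

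We compare two kinds of data. *Trip totals* consist of $(X_n,T_n)$ for $n\le N$. *Full trajectories* also include the routes $Y_n$ and the segment times $T_{n,s}$. The following special case corresponds to the travel time model of Yan et al. (2024).

**Assumption 3 (Common Means).** We have $\tau=\theta$ for a fixed unknown $\theta\in[0,1]^{\mathcal S}$. Given $(X,Y)$, the covariance matrix of $(T_s)_{s\in Y}$ has eigenvalues at most $\sigma_0^2$.

We use Assumption 3 only where we say so.

### 2.2 Travel Time Estimators

Define the set of shortest-path tables and its scaled symmetric convex hull,
$$\mathcal D=\{d_w:w\in[0,1]^{\mathcal S}\},\qquad \mathcal K=2\beta\,\operatorname{conv}(\mathcal D\cup-\mathcal D).$$
Both are compact subsets of $\mathbb R^{\mathcal X}$.

**Proposition 1.** Under Assumption 2, the table $m$ agrees on the support of $\mu$ with an element of $\mathcal K$.

We identify $m$ with that element. The proposition suggests estimating $m$ directly, without estimating any route probabilities.

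**Definition 1 (Metric Regression Estimator).** For labels $Z=(Z_1,\dots,Z_N)$, let $\hat m[Z]$ minimize
$$\sum_{n=1}^N\big(Z_n-f(X_n)\big)^2\quad\text{over } f\in\mathcal K .$$
Among minimizers, take the one of least Euclidean norm. We use two choices of labels.

- The *total-based* estimator $\hat m^{(\mathrm{tot})}$ uses the durations $T_n$.
- The *re-timed* estimator $\hat m^{(\mathrm{seg})}$ uses $\sum_{s\in Y_n}\bar T_s$, where $\bar T_s$ is the average of all observed times on $s$.

These estimators need only the network and $\beta$. Their accuracy depends on the size of $\mathcal D$, which the next theorem controls.

**Theorem 1 (Entropy of Shortest-Path Tables).** Suppose that part 1 of Assumption 1 holds and that $\mathcal V$ is covered by $k$ balls of $\rho$-radius $t\ge1$. Then $\mathcal D$ is covered by at most
$$\exp\big(C_0\,k\log^3(2k)\big)$$
sup-norm balls of radius $C_0\kappa^2t\log(2k)$, where $C_0$ is an absolute constant.

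The logarithm of this bound is nearly linear in $k$, although there are $k^2$ pairs of balls. It does not depend on the number of segments.

For $\sigma\ge0$, define
$$r(\sigma)=\frac{p^2}{N}+\min\left\{\frac{\sigma p}{\sqrt N},\ \frac{\sigma^2p^4}{N}\right\}.$$
This has order $\sigma p/\sqrt N$ throughout the range $p^2/\sigma^2\le N\le\sigma^2p^6$.

**Theorem 2 (Risk of Metric Regression).** Suppose that Assumptions 1 and 2 hold.

(a) If $\operatorname{var}(T\mid X)\le\sigma^2$, then
$$R(\hat m^{(\mathrm{tot})})\lesssim\beta^2\log^{10}(pN)\;r(\sigma).$$

(b) If Assumption 3 holds and $\operatorname{var}(\theta(Y)\mid X)\le\Delta^2$, then
$$R(\hat m^{(\mathrm{seg})})\lesssim\beta^2\log^{10}(pN)\;r(\Delta)+\frac{\sigma_0^2p^2}{N}.$$

**Remark 1.** The theorem holds for every demand distribution and every $N\ge2$. It does not require any segment or origin–destination pair to be well represented in the data.

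**Remark 2.** Part (b) separates two sources of variance. Segment errors can be pooled across trips, and they contribute the order $p^2/N$ found by Yan et al. (2024). The variance $\Delta^2$ created by route choice enters at the slower rate $r(\Delta)$.

## 3 Minimax Analysis on Grid Networks

In this section the network is the two-way grid on $\{0,\dots,p\}^2$, with $p\ge100$.

### 3.1 The Optimal Rate

Together with Theorem 2(a), the next result determines the minimax risk up to logarithmic factors.

**Theorem 3 (Optimality of Trip Totals).** Let $1\le\sigma\le p$ and $N\ge2$. For every estimator $\hat m$ based on full trajectories, there is a model satisfying Assumption 2 with $\beta=2$ and $\operatorname{var}(T\mid X)\le\sigma^2$ in which
$$R(\hat m)\gtrsim r(\sigma).$$
The model can be chosen to satisfy Assumption 3 with $\sigma_0=0$ and to use routes with at most $4p$ segments.

Over this class, then, a method that discards all routes and segment times is nearly minimax. The last sentence of the theorem also shows that the term $r(\Delta)$ in Theorem 2(b) is necessary for $1\le\Delta\le p$.

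**Remark 3.** Part 2 of Assumption 2 cannot simply be dropped. If $\lambda\equiv0$ is allowed, the minimax risk is at least of order $p^2$ for all $N\le p^2/128$, even when durations have zero conditional variance. The proof follows that of Theorem 3.

The most familiar route-based methods do not attain the optimal rate. Call an estimator *linear* if
$$\hat m(x)=b_0(x)+\sum_{n=1}^N b_n(x)T_n,$$
where the coefficients depend on the data only through $X_1,\dots,X_N$. This includes nearest-neighbor averages and kernel ridge regression on the endpoints. It also includes shrinkage averages over origin–destination neighborhoods of any size or shape.

**Proposition 2.** Let $1\le\sigma\le p$ and $2\le N\le\sigma^2p^4$. For every linear estimator there is a model as in Theorem 3 in which
$$R(\hat m)\gtrsim\min\left\{\sigma^2,\ \left(\frac{\sigma^2p^4}{N}\right)^{1/3}\right\}.$$

For instance, suppose that the uncertainty in a trip is comparable to the time needed to cross the city, so that $\sigma=p$. For $N\le p^6$, linear estimators have worst-case risk at least of order $p^2/N^{1/3}$. Metric regression attains $p^2/N^{1/2}$ up to logarithmic factors.

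### 3.2 The Value of Segment-Level Data

We now fix the segment errors and vary what drivers know.

**Theorem 4 (Value of Segment-Level Data).** Let $p\le N\le p^3$ and $1\le\Delta\le p$. Consider the models satisfying Assumption 2 with $\beta=2$ in which:

- given $(X,Y,\tau,c,\lambda)$, the errors $T_s-\tau_s$, $s\in Y$, are independent standard Gaussian variables;
- the chosen routes have at most $4p$ segments;
- $\operatorname{var}(\tau(Y)\mid X)\le\Delta^2$.

Up to a factor $O(\log^{10}p)$, the minimax risks are as follows.

| Class of models | Trip totals | Full trajectories |
|---|---|---|
| $\tau$ deterministic | $(\Delta+\sqrt p)\,p/\sqrt N$ | $p^2/N+\Delta p/\sqrt N$ |
| $\tau$ allowed to be random | $(\Delta+\sqrt p)\,p/\sqrt N$ | $(\Delta+\sqrt p)\,p/\sqrt N$ |

The first row addresses the question of Yan et al. (2024) under their assumption of common means. Up to logarithmic factors, segment-level data reduce the minimax risk by the factor
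$$\frac{\Delta+\sqrt p}{\Delta+p/\sqrt N}.$$
This factor is large exactly when $\Delta\ll\sqrt p$ and $N\gg p$. The second row shows that the gain can be lost entirely when drivers are informed, even if $\Delta$ is small.

**Remark 4.** The lower bound $\sqrt{p^3/N}$ for full trajectories uses drivers who all take fastest routes given their information, with every $\tau_s\in[1/5,1]$. It remains valid if the route of the new trip is disclosed. The loss comes from the dependence between route choice and traffic conditions.

## 4 Concluding Remarks

For the driver populations and networks studied here, an ETA table can be learned without learning the route distribution. Cost minimization and near-planarity reduce the regression from four dimensions to two. Segment-level data help to remove errors that drivers do not respond to. In the worst case on a grid, they do not help with the variation that comes from drivers' tastes or information.

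Several questions remain. Metric regression is a convex program, but we do not know how to optimize over $\mathcal K$ in polynomial time, or whether any efficient estimator attains the rate $r(\sigma)$. Our lower bounds use designed demand distributions, and the main construction for Theorem 3 uses many segments with zero time or cost, so a particular city may be easier. The model also excludes rerouting during a trip, dependence between trips, and type distributions that vary with the origin or destination.

# Appendix

## A Additional Technical Results

The two propositions below are proved in Appendix B. Standard tools are stated in Appendix C.

The first proposition allows the regression labels to be perturbed in an arbitrarily dependent way.

**Proposition 3.** Suppose that Assumption 1 holds. Let $(X_n,Z_n)$, $n\le N$, be i.i.d., with $X_n\sim\mu$, $\mathbb E[Z_n\mid X_n]=m(X_n)$ for some $m\in\mathcal K$, and $\operatorname{var}(Z_n\mid X_n)\le\sigma^2$. For any random vector $Z'$,
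$$R(\hat m[Z'])\lesssim\beta^2\log^{10}(pN)\,r(\sigma)+\frac1N\sum_{n=1}^N\mathbb E(Z'_n-Z_n)^2 .$$

The second embeds many binary route choices in one grid.

**Proposition 4.** Let $p\ge100$ and $0<\gamma\le p/10$. Let $h$ be an integer with $1\le h\le p/100$, let $0<a\le\min\{h,\gamma/2\}$, and put $k=\lceil p^2/(64h^2)\rceil$. The grid has disjoint sets of $k$ origins and $k$ destinations, and a vector $\theta\in[0,1]^{\mathcal S}$, with the following properties.

1. Each origin–destination pair has an *upper* route of $\theta$-time $\gamma$ and a *lower* route of $\theta$-time $0$. Both have at most $4p$ segments.
2. Let $b\in[0,\gamma]$, and assign a bit $\alpha_z\in\{0,1\}$ to each origin and destination $z$. There is $c\in[0,1]^{\mathcal S}$ such that, for every pair $(u,v)$ and every $\lambda\in[0,1]$, the upper route minimizes $c+\lambda\theta$ if
$$\lambda\gamma\le b+a(\alpha_u+\alpha_v-1),\tag{1}$$
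and the lower route minimizes it otherwise.

## B Proofs

### Proof of Proposition 1

Fix $(\tau,c)$ and $x$, and put $\Phi_x(\lambda)=d_{c+\lambda\tau}(x)$. This is a minimum of finitely many affine functions of $\lambda$. If $y$ is optimal at $\lambda$, then the line $\lambda'\mapsto c(y)+\lambda'\tau(y)$ lies above $\Phi_x$ and touches it at $\lambda$. Hence, for all but finitely many $\lambda$, every optimal route satisfies $\tau(y)=\Phi_x'(\lambda)$.

Let $g$ be the conditional density of $\lambda$, extended by zero. Its distributional derivative $dg$ is a signed measure on $[0,1]$ of total variation at most $\beta$. The type is independent of $X$, so integration by parts gives
$$\mathbb E[T\mid X=x,\tau,c]=\int_0^1\Phi_x'(\lambda)g(\lambda)\,d\lambda=-2\int_{[0,1]}d_{(c+\lambda\tau)/2}(x)\,dg(\lambda).$$
The measure $dg$ does not depend on $x$, and $(c+\lambda\tau)/2\in[0,1]^{\mathcal S}$. Thus the right side, as a function of $x\in\mathcal X$, belongs to $\mathcal K$. Its average over $(\tau,c)$ also belongs to the compact convex set $\mathcal K$. ∎

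### Proof of Theorem 1

We assign to each $w\in[0,1]^{\mathcal S}$ a code of $O(k\log^3 (2k))$ bits that determines $d_w$ to accuracy $O(\kappa^2t\log (2k))$. Constants in this proof are absolute. Part 1 of Assumption 1 gives $d_w\le\kappa\rho$.

**Step 1: an almost additive cost on a planar graph with $k$ vertices.** Let $o_1,\dots,o_k$ be the centers of the balls, which we may assume distinct. Assign each vertex to its $\rho$-nearest center, breaking ties by smallest index. A shortest path in $H$ from a vertex to its center stays in that vertex's cell, so the cells are connected. Contracting them gives a connected simple planar graph $\Gamma$ on $\{1,\dots,k\}$.

Put
$$D(a,b)=\frac{d_w(o_a,o_b)}{4\kappa^2t}.$$
This function satisfies the triangle inequality. If $a$ and $b$ are adjacent in $\Gamma$, then $\rho(o_a,o_b)\le2t+1$, so $D(a,b)\le1$.

For a walk $W=(a_0,\dots,a_M)$ in $\Gamma$, define
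$$\ell(W)=\max_{0=i_0<i_1<\dots<i_q=M}\ \sum_{j=1}^q\big(D(a_{i_{j-1}},a_{i_j})-1\big)_+ ,$$
where the maximum also ranges over $q$. Then $\ell\ge0$, and $\ell$ vanishes on walks with at most one edge. For a concatenation $WW'$,
$$\ell(W)+\ell(W')\le\ell(WW')\le\ell(W)+\ell(W')+1.\tag{2}$$
The first inequality follows by joining two partitions. For the second, insert the junction into an optimal partition of $WW'$. Then use the triangle inequality and $(x+x'-1)_+\le(x-1)_++(x'-1)_++1$.

The values of $\ell$ are sums of numbers from a fixed finite nonnegative set. Hence $\ell$ attains its minimum on every nonempty family of walks. Let $\delta(a,b)$ be the minimum over all walks from $a$ to $b$. We claim that
$$D(a,b)-1\le\delta(a,b)\le D(a,b).\tag{3}$$

The partition with one part gives the lower bound. For the upper bound, let $v_0,\dots,v_L$ be a $w$-shortest route from $o_a$ to $o_b$. Replace each segment by a path of at most $\kappa$ edges in $H$, and record the successive cells visited. This gives a walk $(a_0,\dots,a_M)$ from $a$ to $b$ and nondecreasing indices $j(i)$ such that $\rho(o_{a_i},v_{j(i)})\le t+\kappa\le2\kappa t$. For $i<i'$, it follows that
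$$\big(D(a_i,a_{i'})-1\big)_+\le\frac{d_w(v_{j(i)},v_{j(i')})}{4\kappa^2t}.$$
Along any partition, the right sides sum to at most $D(a,b)$. This proves (3).

Moving both endpoints to their centers changes $d_w$ by at most $2\kappa t$. It therefore suffices to encode $\delta$ to accuracy $O(\log(2k))$.

**Step 2: a separator recursion.** We define connected vertex sets of $\Gamma$, called *pieces*, starting with the whole vertex set. Each piece $A$ has a separator $C\subseteq A$.

If $|A|\le3$, take $C=A$. Otherwise, extend $\Gamma[A]$ to a plane triangulation on the same vertices, and let $C$ be the cycle from Lemma 1. The added edges are used only to draw this cycle. The components of $\Gamma[A\setminus C]$ are the children of $A$. Each child lies on one side of $C$ and has at most $2|A|/3$ vertices. The recursion has $O(\log(2k))$ levels, the pieces at each level are disjoint, and none of these choices depends on $w$.

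Fix a piece $A$. For $z,z'\in C$, let $\delta_A(z,z')$ be the minimum of $\ell$ over walks from $z$ to $z'$ in $\Gamma[A]$. For a child $B$, let $\partial B$ be its set of $\Gamma$-neighbors in $C$. For $u\in B$ and $z\in\partial B$, let

- $F(u,z)$ be the minimum of $\ell$ over walks from $u$ to $z$ whose vertices, except the last, lie in $B$;
- $F'(z,u)$ be the minimum of $\ell$ over walks from $z$ to $u$ whose vertices, except the first, lie in $B$.

For $u\in C$, allow only $z=u$, with $F(u,u)=F'(u,u)=0$. By (2), a walk with $L$ edges has cost at most $L$, so all these numbers lie in $[0,k]$.

For $u,v\in A$, put
$$Q_A(u,v)=\min_{z,z'}\big\{F(u,z)+\delta_A(z,z')+F'(z',v)\big\},$$
where $z$ and $z'$ range over the values allowed above. Concatenating three walks and applying (2) gives $\delta(u,v)\le Q_A(u,v)+2$.

Conversely, every walk lies in some piece whose separator it meets. Indeed, a walk in a piece that avoids its separator lies in one child. Take an optimal walk from $u$ to $v$ and such a piece $A$. Splitting the walk at its first and last visits to the separator gives $Q_A(u,v)\le\delta(u,v)$, again by (2). Thus
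$$\delta(u,v)-2\le\min_{A\ni u,v}Q_A(u,v)\le\delta(u,v).\tag{4}$$
It remains to encode every $\delta_A$, $F$ and $F'$ to accuracy $O(\log(2k))$. By (4), the errors do not accumulate across levels.

**Step 3: a difference of two rows has few steps.** Fix a child $B$. Suppose that $u,u'\in B$ are joined by a walk in $B$ with $j$ edges, where $1\le j\le2k$. Put
$$G(z)=F(u,z)-F(u',z),\qquad z\in\partial B.$$
Prepending an edge raises $\ell$ by at most one, so $|G|\le j$.

We claim that no four distinct vertices $z_1,z_2,z_3,z_4$, in this cyclic order on $C$, satisfy
$$\min\{G(z_2),G(z_4)\}>\max\{G(z_1),G(z_3)\}+2.\tag{5}$$

Take optimal walks from $u$ to $z_1$ and to $z_3$. Their union contains a path from $z_1$ to $z_3$ with interior in $B$. Likewise, optimal walks from $u'$ to $z_2$ and to $z_4$ contain a path from $z_2$ to $z_4$ with interior in $B$. The two paths lie on the same side of $C$ and have alternating endpoints, so they share a vertex of $B$.

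Hence, for some odd $i$ and even $i'$, the walk from $u$ to $z_i$ meets the walk from $u'$ to $z_{i'}$ in $B$. Exchange their tails at a common vertex. Both inequalities in (2) together give
$$F(u,z_{i'})+F(u',z_i)\le F(u,z_i)+F(u',z_{i'})+2.$$
That is, $G(z_{i'})\le G(z_i)+2$, which rules out (5).

Now list $\partial B$ in order along $C$. Mark the first vertex, and then mark each vertex at which $G$ differs by at least $6$ from its value at the previous mark. From one mark to the next, $G$ passes completely across some interval $[3i,3i+3]\subseteq[-j,j]$ with $i\in\mathbb Z$.

No such interval is crossed three times. Three crossings would give four vertices with values alternately at most $3i$ and at least $3i+3$, and hence (5) after a cyclic relabeling. There are at most $2j/3$ such intervals, so there are at most $1+4j/3\le3j$ marks. Their positions and their values rounded to integers take $O(j\log(2k))$ bits. These data determine $G$ to accuracy $7$.

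**Step 4: the code.** For each child $B$, fix a walk $u_0,\dots,u_M$ around a spanning tree of $\Gamma[B]$. It visits all of $B$, and $M<2|B|$. Store the row $F(u_0,\cdot)$, rounded to integers.

For $1\le i\le M$, let $j_i$ be the largest power of two dividing $i$. Use Step 3 to encode
$$F(u_i,\cdot)-F(u_{i-j_i},\cdot).$$
Since $\sum_i j_i=O(|B|\log(2k))$, this takes $O(|B|\log^2(2k))$ bits. The map $i\mapsto i-j_i$ deletes one nonzero binary digit. Every row is therefore the initial row plus $O(\log(2k))$ encoded differences, and is determined to accuracy $O(\log(2k))$.

Encode $F'$ in the same way. This is valid because reversing all walks preserves (2). Finally, store $\delta_A$ on $C\times C$, rounded to integers.

We have $|C|^2\le8|A|$. Also, $\sum_B|\partial B|$ is at most the number of edges of $\Gamma[A]$, which is at most $3|A|$. Piece $A$ thus needs $O(|A|\log^2(2k))$ bits, and all pieces together need $O(k\log^3(2k))$ bits.

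By (3) and (4), two weight vectors with the same code have tables within $O(\kappa^2t\log(2k))$ in sup norm. Choosing one table for each code that occurs gives the cover. ∎

### Proof of Proposition 3

Write $\|f\|_N^2=N^{-1}\sum_n f(X_n)^2$ and $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. Assumption 1 gives $|\mathcal V|\le|\mathcal S|\le\kappa p^2$. Taking $t=\sqrt\kappa\,p$ in its second part shows that $d_w\lesssim p$ for all $w\in[0,1]^{\mathcal S}$.

**Complexity of $\mathcal K$.** Let $\mathcal N(t)$ be the sup-norm covering number of $\mathcal D$, and put $t_0=C_0\kappa^2\log(4\kappa p^2)$. For $t\ge t_0$, apply Theorem 1 with radius $t/t_0$ to get
$$\log\mathcal N(t)\lesssim\left(1+\frac{p^2t_0^2}{t^2}\right)\log^3p .$$
For $t<t_0$, round every weight down to a multiple of $t/|\mathcal V|$. This gives $\log\mathcal N(t)\le|\mathcal S|\log(2+|\mathcal V|/t)$. Since $\mathcal N(t)=1$ beyond a constant multiple of $p$,
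$$\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt\lesssim p\log^{7/2}p .$$

The absolute value of a linear functional has the same supremum over a set and over its symmetric convex hull. By Lemma 2, there is $\Lambda\lesssim\beta p\log^{7/2}p$ such that, for all points $x_n$ and real numbers $\xi_n$,
$$\mathbb E_\epsilon\sup_{f\in\mathcal K}\Big|\sum_n\epsilon_n\xi_nf(x_n)\Big|\le\Lambda\|\xi\|_2 .\tag{6}$$
Here the $\epsilon_n$ are independent uniform signs.

**Error on the sample.** Put $\xi_n=Z_n-m(X_n)$ and $\hat f=\hat m[Z]-m$. The fitted values are the Euclidean projection of $Z$ onto a closed convex set containing $(m(X_n))_n$. Hence
$$N\|\hat f\|_N^2\le\sum_n\xi_n\hat f(X_n).\tag{7}$$
Given the $X_n$, the variables $\xi_n$ are independent and centered. Symmetrization and (6) yield
$$N\,\mathbb E\|\hat f\|_N^2\le\mathbb E\sup_{f\in\mathcal K}\sum_n\xi_nf(X_n)\le2\Lambda\,\mathbb E\|\xi\|_2\le2\Lambda\sigma\sqrt N .$$

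Next, let $\Pi$ be the orthogonal projection onto the vectors that are constant over trips with the same origin and destination. Its rank is at most $|\mathcal V|^2$. By (7), $N\|\hat f\|_N^2\le\|\Pi\xi\|_2^2$, and the right side has mean at most $\sigma^2|\mathcal V|^2$. Combining the two bounds,
$$\mathbb E\|\hat f\|_N^2\lesssim\min\left\{\frac{\Lambda\sigma}{\sqrt N},\frac{\sigma^2p^4}{N}\right\}.\tag{8}$$
Projection onto a closed convex set is a contraction, so
$$\|\hat m[Z']-m\|_N^2\le2\|\hat f\|_N^2+\frac2N\sum_n(Z'_n-Z_n)^2.\tag{9}$$

**Error on a new trip.** The class $\mathcal K-m$ is contained in $2\mathcal K$. Its elements are bounded by a constant multiple of $\beta p$. By (6), its worst-case Rademacher complexity is at most $2\Lambda/\sqrt N$. Integrating the tail bound in Lemma 3 gives
$$\mathbb E\sup_{f\in\mathcal K-m}\big(\|f\|_\mu^2-2\|f\|_N^2\big)\lesssim\frac{\Lambda^2\log^3N+\beta^2p^2}{N}\lesssim\frac{\beta^2p^2\log^{10}(pN)}{N}.$$
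This bound is uniform in $f$, so it applies to $f=\hat m[Z']-m$. Together with (8) and (9), it proves the proposition. ∎

### Proof of Theorem 2

By Proposition 1, $m\in\mathcal K$. Part (a) is Proposition 3 with $Z_n=Z_n'=T_n$.

For part (b), take $Z_n=\theta(Y_n)$ and $Z_n'=\sum_{s\in Y_n}\bar T_s$. Given $X_n$, the label $Z_n$ has mean $m(X_n)$ and variance at most $\Delta^2$. Let $N_s$ be the number of historical trips using $s$. Then
$$Z_n'-Z_n=\sum_{j=1}^N\ \sum_{s\in Y_j\cap Y_n}\frac{T_{j,s}-\theta_s}{N_s}.$$
Condition on all endpoints and routes. The inner sums are independent over $j$ and centered. By Assumption 3, the conditional second moment of $Z_n'-Z_n$ is at most
$$\sigma_0^2\sum_j\sum_{s\in Y_j\cap Y_n}N_s^{-2}=\sigma_0^2\sum_{s\in Y_n}N_s^{-1}.$$
The sum of these bounds over $n$ is at most $\sigma_0^2|\mathcal S|$. Proposition 3, with $\Delta$ in place of $\sigma$, now gives part (b). ∎

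### Proof of Proposition 4

Write $(i,j)$ for the vertex in column $i$ and row $j$. Distances in this proof are $\ell_1$ distances. Call column $i$ *outer* if $i\le p/3$ or $i\ge2p/3$. We use two interlocking combs.

- The upper comb $\mathcal U$ consists of row $p$ and the teeth $\{(i,j):j\ge2h\}$ in the outer columns $i\equiv0\pmod{4h}$.
- The lower comb $\mathcal L$ consists of row $0$ and the teeth $\{(i,j):j\le p-2h\}$ in the outer columns $i\equiv2h\pmod{4h}$.

The combs are at distance $2h$ from each other.

Consider the vertices $(i,j)$ such that column $i-h$ carries an upper tooth, column $i+h$ carries a lower tooth, and $j\in[2h,p-2h]$ is a multiple of $2h$. Each outer third of the grid contains at least $p/(12h)-3/2\ge p/(16h)$ such columns. There are at least $p/(2h)-2\ge p/(4h)$ such rows. We can therefore choose $k$ of these vertices in the west as origins and $k$ in the east as destinations. The *ramp* of a chosen vertex $(i,j)$ consists of the $h$ edges joining it to $(i-h,j)$, in both directions.

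Call a horizontal segment *central* if it lies between columns $\lfloor2p/5\rfloor$ and $\lceil3p/5\rceil$. This strip has width $W\ge p/5$, and its distance from all teeth and chosen vertices exceeds $h$. Set $\theta_s=\gamma/W$ on the central segments of row $p$, and $\theta_s=0$ elsewhere. Given $(\alpha,b)$, set
$$c_s=\begin{cases}a/W&\text{on central segments of row }p,\\ b/W&\text{on central segments of row }0,\\ 0&\text{on all other segments within a comb},\\ 1-a\alpha_z/h&\text{on the ramp of }z,\\ 1&\text{elsewhere.}\end{cases}$$

The upper route from $u$ to $v$ follows the ramp of $u$, the upper comb and the ramp of $v$. The lower route goes $h$ steps east to the lower comb, follows that comb, and goes $h$ steps west to $v$. These routes have property 1.

Put $C_{\mathcal U}=a+\lambda\gamma$ and $C_{\mathcal L}=b$. Both are at most $W$. The upper and lower routes have generalized costs
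$$2h-a\alpha_u-a\alpha_v+C_{\mathcal U}\qquad\text{and}\qquad2h+C_{\mathcal L}.$$
The first is at most the second exactly when (1) holds. It remains to show that no route is cheaper than both.

Suppose that a route avoids $\mathcal L$. It crosses the strip, and its central segments cost at least $C_{\mathcal U}$ in total. Each of its first $h$ segments starts within distance $h-1$ of $u$. Such a segment is not central, and it either lies on the ramp of $u$ or has cost one. These segments therefore cost at least $h-a\alpha_u$. Similarly, the last $h$ segments cost at least $h-a\alpha_v$. The route is no cheaper than the upper route.

Suppose instead that the route meets $\mathcal L$. Let $\psi(z)=\min\{\operatorname{dist}(z,\mathcal L),h\}$. This function equals $0$ on $\mathcal L$, and it equals $h$ on $\mathcal U$ and on all ramps. In the strip it depends only on the row. So every segment that changes $\psi$ has cost one and is not central. Along the route, $\psi$ goes from $h$ to $0$ and back, which requires at least $2h$ such segments. The central segments cost at least $\min\{C_{\mathcal U},C_{\mathcal L}\}$. The total is at least $2h+\min\{C_{\mathcal U},C_{\mathcal L}\}$, which is at least the cost of the cheaper of the two routes above. ∎

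### Proof of Theorem 3

In all models below, $\lambda$ is uniform on $[0,1]$ and independent of $c$. We take $\tau=\theta$ and $T_s=\theta_s$.

**The term $p^2/N$.** Let $c=0$. Every trip starts at $(0,0)$. It ends at $(p,0)$ with probability $1/(2N)$ and at $(1,0)$ otherwise. In one model, $\theta\equiv1/2$. In the other, $\theta\equiv1$, except that the segment from $(0,0)$ to $(1,0)$ has time $1/2$.

Straight routes are optimal in both models. The data agree unless a long trip is observed, which has probability at most $1/2$. The durations of the long trip differ by $(p-1)/2$. Lemma 4, with one coordinate, gives a lower bound of order $p^2/N$.

**A family of populations.** Put $\gamma=\sigma/10$, and apply Proposition 4 with $h$ and $a$ to be chosen. Half of the drivers have $\alpha\equiv1$ and $b=\gamma$. By (1), they always take the upper route.

The other half have $b=0$ and $\alpha=(1+\eta)/2$, where $\eta$ is a random sign vector with the same law as $-\eta$. Given $\alpha$, such a driver takes the upper route with probability $(a/\gamma)\alpha_u\alpha_v$. The overall probability of the upper route is therefore
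$$\pi(u,v)=\frac12+\frac{a}{8\gamma}\big(1+\mathbb E[\eta_u\eta_v]\big)\in\left[\frac12,\frac58\right].$$
It follows that
$$m(u,v)=\frac\gamma2+\frac a8+\frac a8\,\mathbb E[\eta_u\eta_v],\qquad\frac{\gamma^2}5\le\operatorname{var}(T\mid X)\le\frac{\gamma^2}4.\tag{10}$$
A full trajectory is determined by its endpoints and by which of the two routes was taken.

**A hypercube of models.** Let $J\le k$ be a power of two. Let $\mu$ be uniform on the pairs formed by the $k$ origins and $J$ of the destinations. Index the columns of a $J\times J$ Hadamard matrix $(e_{lv})$ by these destinations.

For $\omega\in\{\pm1\}^{k\times J}$, generate $\eta$ as follows. Draw a uniform index $l\le J$ and an independent uniform sign $\zeta$. Put $\eta_u=\zeta\omega_{ul}$ at origins, $\eta_v=\zeta e_{lv}$ at the $J$ destinations, and $\eta_v=\zeta$ at unused destinations. By (10),
$$m_\omega=\frac\gamma2+\frac a8+\sum_{u,l}\omega_{ul}\varphi_{ul},\qquad\varphi_{ul}(u',v)=\frac a{8J}\mathbf 1\{u'=u\}\,e_{lv}.$$
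The functions $\varphi_{ul}$ are orthogonal in $L^2(\mu)$, and their squared norms sum to $a^2/(64J)$.

Flipping $\omega_{ul}$ affects only trips from $u$, and it changes $\pi(u,v)$ by $a/(4J\gamma)$. For $\pi,\pi'\in[1/2,5/8]$, the Kullback–Leibler divergence between the corresponding Bernoulli laws is at most
$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le5(\pi-\pi')^2.$$
The divergence between the two sample laws is thus at most $5Na^2/(16kJ^2\gamma^2)$. Put
$$q=\frac{\gamma p}{8\sqrt N}=\frac{\sigma p}{80\sqrt N}.$$
Since $k\ge p^2/(64h^2)$, Lemma 4 gives
$$\max_\omega R(\hat m)\ge\frac{a^2}{128J}\qquad\text{whenever } ah\le Jq.\tag{11}$$

**Choice of parameters.** If $q>\gamma^2/100$, then $\sigma<125p/\sqrt N$. In that case $r(\sigma)\lesssim p^2/N$, and the first construction suffices. Suppose that $q\le\gamma^2/100$.

If $q\ge1$, take $J=1$ and $a=h=\lfloor\sqrt q\rfloor$. Then $h\le\gamma/10\le p/100$, so Proposition 4 applies. The bound (11) has order $q$.

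If $q<1$, take $h=1$. Let $J$ be the largest power of two not exceeding $\min\{k,1/q\}$, and put $a=Jq/20$. Then $a\le1/20\le\gamma/2$. The bound (11) has order $Jq^2\gtrsim\min\{p^2q^2,q\}$.

In both cases the worst-case risk is at least a constant multiple of $\min\{\sigma p/\sqrt N,\sigma^2p^4/N\}$. Taking the larger of this bound and the first proves the theorem. ∎

### Proof of Remark 3

Use Proposition 4 with $\gamma=p/10$, $h=a=1$ and $b=1/2$. Let $\lambda\equiv0$ and $T_s=\tau_s=\theta_s$. Give all drivers the same $\alpha$, with $\alpha_v=0$ at destinations. Let demand be uniform over the $k$ origins, with one fixed destination.

By (1), a trip from $u$ has duration $\gamma\alpha_u$. Changing $\alpha_u$ changes the data only if $u$ is observed. For $N\le p^2/128$, this has probability at most $N/k\le1/2$. Lemma 4 gives worst-case risk at least $\gamma^2/8$. ∎

### Proof of Proposition 2

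We use the fact that the average risk of a linear rule depends only on first and second moments, a standard source of gaps between linear and nonlinear estimation (Donoho et al., 1990).

Take the populations in (10), with $\gamma=\sigma/10$ and demand uniform on all $k^2$ pairs. Draw the model at random by giving each origin and destination $z$ an independent uniform sign $\omega_z$. Within a model, let $\eta=\zeta\omega$, where each driver has her own uniform sign $\zeta$. Then
$$m(u,v)=\frac\gamma2+\frac a8+\frac a8\,\omega_u\omega_v .$$

Condition on $X_1,\dots,X_N$. The constant function, the $k^2$ products $\omega_u\omega_v$ and the residuals $T_n-m(X_n)$ are mutually orthogonal random variables.

Fix a pair $x$. Let $M_x$ be the number of trips with $X_n=x$, and let $B_x$ be the sum of $b_n(x)$ over those trips. If $M_x\ge1$, then (10) and Cauchy–Schwarz show that the mean squared error at $x$ is at least
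$$\frac{a^2}{64}(1-B_x)^2+\frac{\gamma^2B_x^2}{5M_x}\ge\left(\frac{64}{a^2}+\frac{5M_x}{\gamma^2}\right)^{-1}.$$
The last expression is also a lower bound when $M_x=0$. Since $\mathbb EM_x=N/k^2$, Jensen's inequality shows that the risk averaged over $\omega$ is at least a constant multiple of $\min\{a^2,\gamma^2k^2/N\}$.

Put
$$t=\min\left\{\sigma,\ (\sigma^2p^4/N)^{1/6}\right\}\in[1,p].$$
Take $h=\max\{1,\lfloor t/100\rfloor\}$ and $a=t/200$. These choices satisfy the conditions of Proposition 4. Because $h\le t$,
$$\frac{\gamma^2k^2}{N}\gtrsim\frac{\sigma^2p^4}{Nt^4}\ge t^2.$$
Some $\omega$ therefore has risk at least a constant multiple of $t^2$. ∎

### Proof of Theorem 4 and Remark 4

For $N\le p^3$ and $\Delta\ge1$, we have $r(\Delta)=p^2/N+\Delta p/\sqrt N$. For $N\ge p$, we also have $p^2/N\le\sqrt{p^3/N}$.

**Upper bounds.** Every model in the theorem has $\operatorname{var}(T\mid X)\le\Delta^2+4p$. Theorem 2(a) gives the three entries equal to $(\Delta+\sqrt p)p/\sqrt N$. Theorem 2(b), with $\sigma_0=1$, gives the remaining entry.

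**A lower bound for all entries.** Take the models of Theorem 3 with $\sigma=\Delta$, and add independent standard Gaussian errors. An estimator could simulate these errors itself, so adding them cannot reduce the minimax risk. All four risks are therefore at least of order $r(\Delta)$.

It remains to prove the lower bound $\sqrt{p^3/N}$ in two cases: trip totals with deterministic $\tau$, and full trajectories with random $\tau$.

**The demand.** Put $h=\lfloor(p^3/N)^{1/4}\rfloor$ and $a=h/16$, so that $1\le h\le p/10$. The origins are the vertices $u=(i,j)$ for which $i\le p/2$ is a multiple of $2h$ and $j\le p-h$ is an odd multiple of $h$. Their number $k$ is at least $p^2/(16h^2)$.

Pair $u$ with the destination $(p,j)$, and put $L_u=p-i\in[p/2,p]$. Demand is uniform on these $k$ pairs. Let $c=0$, and let $\lambda$ be uniform and independent of $\tau$.

In each case we construct models indexed by $\omega\in\{\pm1\}^k$ with two properties.

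- The mean duration from $u$ equals a constant depending on $u$, plus $\omega_ua_u$, where $a_u\ge a/2$.
- The law of the data from a trip starting at $u$ depends on $\omega$ only through $\omega_u$. The two possible laws have divergence at most $4a^2/p$.

Flipping one coordinate then gives sample laws with divergence at most
$$\frac{4Na^2}{kp}\le\frac{Nh^4}{4p^3}\le\frac14.$$
Lemma 4 gives worst-case risk at least $a^2/8\gtrsim\sqrt{p^3/N}$, as required.

**Deterministic $\tau$ and trip totals.** Define
$$\phi(z)=\frac1{16}\sum_u\omega_u\big(h-\|z-u\|_1\big)_+,\qquad\tau_{(z,z')}=\frac12+\phi(z)-\phi(z').$$
Distinct origins are at least $2h$ apart, so the summands have disjoint supports and $\tau_s\in[1/4,3/4]$. The increments of $\phi$ telescope along any route. Hence the straight route, which has the fewest segments, is fastest. Its duration is Gaussian with mean $L_u/2+a\omega_u$ and variance $L_u$. The divergence is $2a^2/L_u\le4a^2/p$, so both properties hold.

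**Random $\tau$ and full trajectories.** Call row $2hl$ a *lane* of sign $(-1)^l$. Each origin lies midway between two lanes of opposite signs. For each trip, draw a uniform sign $\zeta$, known to the driver. The *own lane* of an origin $u$ is the adjacent lane of sign $\zeta\omega_u$. Its *ramp* is the vertical path from $u$ to that lane. Set
$$\tau_s=\begin{cases}1/4+\zeta\chi a/p&\text{on a lane of sign }\chi,\\ 1&\text{on other horizontal segments},\\ 1/4&\text{on ramps},\\ 1/2&\text{on other vertical segments}.\end{cases}$$
All these values lie in $[1/5,1]$.

Let the driver follow her ramp, take her own lane to column $p$, and move $h$ steps vertically to her destination. This route has $L_u+2h\le4p$ segments and expected time
$$\frac{3h}4+L_u\left(\frac14+\frac{\omega_ua}p\right).\tag{12}$$

We check that it is fastest. For $0<\nu\le1/2$, define reduced times by subtracting $\nu$ on every horizontal segment. Every route for this pair has at least $L_u$ horizontal segments, so its time is at least $\nu L_u$ plus its reduced time. Its first $h$ segments lie on no lane, so each has reduced time at least $1/4$. Its last $h$ segments lie on no lane or ramp, so each has reduced time at least $1/2$.

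Suppose that a route touches no lane other than its own. Take $\nu=1/4+\omega_ua/p$. All reduced times on the route are nonnegative, so its time is at least $\nu L_u+3h/4$. This equals (12).

Suppose that it touches another lane. Take $\nu=1/4-a/p$, which makes all reduced times nonnegative. We claim that the part of the route up to its first visit to another lane has reduced time at least $h/2$.

- If this part touches the own lane, it has at least $3h$ vertical segments, each of reduced time at least $1/4$.
- Otherwise it crosses the $h$ levels between $u$ and the opposite adjacent lane. If none of these crossings uses a ramp, they cost at least $h/2$. If one does, the ramp belongs to another origin in the same row. Reaching it takes at least $2h$ horizontal segments off the lanes, each of reduced time at least $1/2$.

At least $h$ segments follow this part, because every lane is at distance at least $h$ from the destination. The route's time is therefore at least $\nu L_u+h$. On the other hand, (12) is at most $\nu L_u+3h/4+2a=\nu L_u+7h/8$. The proposed route is thus fastest.

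By (12), the first property holds with $a_u=aL_u/p$, and $\operatorname{var}(\tau(Y)\mid X)=0$. The route reveals only the sign $\zeta\omega_u$, which is uniform under every $\omega$. Given the route, the segment times are independent Gaussians. Flipping $\omega_u$ shifts $L_u$ of their means by $2a/p$, and the other coordinates of $\omega$ have no effect. The divergence is $2a^2L_u/p^2\le2a^2/p$, so the second property holds. This proves the theorem.

Finally, in this construction $\mathbb E[T\mid X,Y]=m(X)$, and the law of $Y$ given $X$ does not depend on $\omega$. Disclosing the new route therefore supplies only independent randomness. This proves Remark 4. ∎

## C Lemmas

The first three lemmas are published results. In them, $C_1$ denotes an absolute constant, and the $\epsilon_n$ are independent uniform signs.

**Lemma 1 (Miller, 1986).** A simple plane triangulation with $n\ge4$ vertices has a simple cycle with at most $\sqrt{8n}$ vertices such that at most $2n/3$ vertices lie strictly on either side.

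**Lemma 2 (Dudley's bound; van der Vaart and Wellner, 1996, Corollary 2.2.8).** Let $\mathcal F$ be a bounded class of functions on a finite set, with $0\in\mathcal F$ and sup-norm covering numbers $\mathcal N(t)$. For all points $x_n$ and real numbers $\xi_n$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_n\epsilon_n\xi_nf(x_n)\Big|\le C_1\|\xi\|_2\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt .$$

The cited result applies because this process is sub-Gaussian for the metric $\|\xi\|_2\|f-f'\|_\infty$.

**Lemma 3 (Srebro et al., 2010, Theorem 1).** Let $\mathcal F$ be a class of functions on a finite set with $|f|\le B$ for all $f\in\mathcal F$. Put
$$\mathfrak R_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal F}\frac1N\Big|\sum_{n=1}^N\epsilon_nf(x_n)\Big|.$$
Let $X_1,\dots,X_N$ be i.i.d. with law $\mu$, where $N\ge2$. For $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
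$$\|f\|_\mu^2\le2\|f\|_N^2+C_1\left(\mathfrak R_N^2\log^3N+\frac{B^2\log(1/\delta)}N\right).$$

This is the cited theorem for squared loss with zero labels, after bounding its cross term by the arithmetic–geometric mean inequality.

The last lemma is a form of Assouad's lemma (see Tsybakov, 2009, Chapter 2).

**Lemma 4.** Consider models indexed by $\omega\in\{\pm1\}^M$ with a common demand $\mu$. Suppose that $m_\omega=m_0+\sum_j\omega_j\varphi_j$ in $L^2(\mu)$, where the $\varphi_j$ are nonzero and orthogonal. Suppose also that flipping any one coordinate changes the law of the data by at most $1/2$ in total variation. Then every estimator satisfies
$$\max_\omega R(\hat m)\ge\frac12\sum_j\|\varphi_j\|_\mu^2 .$$
The condition on total variation holds whenever the corresponding Kullback–Leibler divergences are at most $1/2$.

*Proof.* Put $\hat\omega_j=\langle\hat m-m_0,\varphi_j\rangle_\mu/\|\varphi_j\|_\mu^2$. Bessel's inequality gives
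$$\|\hat m-m_\omega\|_\mu^2\ge\sum_j(\hat\omega_j-\omega_j)^2\|\varphi_j\|_\mu^2.$$
Fix all coordinates except $j$, and let $P_\pm$ be the two laws of the data. Since $(z-1)^2+(z+1)^2\ge2$ for all real $z$,
$$\tfrac12\mathbb E_+(\hat\omega_j-1)^2+\tfrac12\mathbb E_-(\hat\omega_j+1)^2\ge1-\operatorname{TV}(P_+,P_-)\ge\tfrac12 .$$
Averaging over $\omega$ proves the bound. The final statement is Pinsker's inequality. ∎
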